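# Minimax rates for robust deep learning from dependent data with heavy-tailed inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical risk minimization over deep neural networks with a Lipschitz loss and dependent observations, when the input is heavy-tailed and the target may be unbounded. We determine the minimax excess risk, up to logarithmic factors, as a function of the smoothness $s$, the dimension $d$, the available moments and the mixing rate. This is done for general Lipschitz losses and for losses whose excess risk is quadratic near the target. The upper bounds are attained by sums of truncated networks with geometrically spaced amplitudes. In the bound of Kengne and Wade (2024), the exponent is a product of three factors, due to smoothness, moments and dependence. The optimal exponent is instead a minimum of separate terms, and subexponential dependence does not change it. For contractive nonlinear autoregression whose innovations have a moment of order $r>1$, the minimax exponent under the Huber or $L_1$ loss is $\min\{2s/(2s+d),\,1-1/r\}$.

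## 1 Introduction

Robust losses are meant for heavy-tailed outputs. In time series, past outputs serve as inputs, so the inputs are heavy-tailed too. The best predictor is then usually unbounded, even in a linear autoregression.

Let $D_n=\{Z_1,\dots,Z_n\}$ be observed from a stationary process $Z_t=(X_t,Y_t)\in\mathbb R^d\times\mathbb R$. For a loss $\ell$ and a predictor $h$, write $\ell_h(x,y)=\ell(h(x),y)$. A target $h^*$ is a predictor for which the excess risk
$$\mathcal E(h)=\mathbb E[\ell_h(Z_0)-\ell_{h^*}(Z_0)]$$
is nonnegative for every integrable $h$. The empirical risk minimizer (ERM) over a class $\mathcal H$ is any measurable choice of
$$\widehat h_n\in\operatorname*{argmin}_{h\in\mathcal H}\frac1n\sum_{t=1}^n\ell_h(Z_t).$$

Kengne and Wade [10, Theorem 3.1] consider a Lipschitz loss, a bounded $s$-Hölder target, a finite moment $\mathbb E|Y_0|^r$, and strong mixing coefficients of order $e^{-cj^\gamma}$. For the ERM over sparse deep neural networks (DNN), they state the rate $n^{-\rho_{\rm KW}}$ up to logarithms, where
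$$\rho_{\rm KW}=\frac{s}{s+d}\Big(1-\frac1r\Big)\frac{\gamma}{\gamma+1}.\tag{1.1}$$
The first two factors already appear in [19] for independent data.

Later papers [1, 9, 11, 12] reach Stone's exponent $2s/(2s+d)$ [20] for locally quadratic risks and geometrically mixing data, with compact inputs and bounded targets. The factor $\gamma/(\gamma+1)$ remains in [12] when $\gamma<1$. Brown [4] allows unbounded inputs and obtains Stone's exponent for subgaussian, exponentially $\beta$-mixing data. Upper bounds under polynomial mixing are given in [4, 5].

For independent data, heavy-tailed noise is treated in [7], and heavy-tailed inputs for norm-constrained networks in [15]. Kohler, Krzyżak and Walk [14] showed that a moment condition on the input can replace compactness in kernel regression. To our knowledge, the optimal rate for dependent data with heavy-tailed inputs has not been identified.

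Our contributions are the following.

1. **General Lipschitz losses.** Theorems 3.1 and 3.3 give the minimax exponent, for subexponential dependence and for every polynomial $\beta$-mixing rate. In the setting of [10], if the input has a moment of order $d$, the exponent is $\min\{1/2,s/d\}$ whatever $r$ and $\gamma$ are. This exceeds (1.1) whenever $\rho_{\rm KW}<1/2$. When $\rho_{\rm KW}>1/2$, the bound stated in [10] cannot hold.
2. **Locally quadratic risks.** Theorems 3.2 and 3.3 give the faster minimax exponent that applies to Huber and $L_1$ regression. They show how tails and dependence interact.
3. **Autoregression.** Theorem 4.2 gives the minimax exponent $\min\{2s/(2s+d),1-1/r\}$ on the whole state space. It can be strictly better than the exponent for independent regression with the same moments.

Section 2 contains the assumptions and the network classes, and Section 3 the risk bounds. Section 4 treats regression and autoregression. All proofs are in Section 5.

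## 2 Notations, assumptions and network classes

### 2.1 Notations and assumptions

Throughout, $n\ge3$.

- $\|\cdot\|$ is the maximum norm, and $\|V\|_p=(\mathbb E\|V\|^p)^{1/p}$ for a random vector $V$.
- $T_bz=\max(-b,\min(z,b))$, applied coordinatewise, and $\omega(t)=\min(t,t^2)$ for $t\ge0$.
- $Pg=\mathbb Eg(Z_0)$ and $\nu_ng=n^{-1}\sum_{t=1}^ng(Z_t)-Pg$.
- $A\lesssim B$ means $A\le CB$, and $A\preceq B$ means $A\le C(\log n)^CB$. Constants depend only on $d$, the activation, the constants in the assumptions and the architecture constants.
- For $u>0$, $w(u)=u^{1/s}$ if $u\le1$, and $w(u)=u$ if $u>1$.

Let $s,K>0$ and $\underline s=\lceil s\rceil-1$. The class $\mathcal C^{s,K}_{\rm loc}$ consists of the $\underline s$ times continuously differentiable functions $h$ on $\mathbb R^d$ such that $\|\partial^\alpha h\|_\infty\le K$ for $1\le|\alpha|\le\underline s$, and
$$|\partial^\alpha h(x)-\partial^\alpha h(x')|\le K\|x-x'\|^{s-\underline s}\qquad(|\alpha|=\underline s,\ \|x-x'\|\le1).$$
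The function itself need not be bounded. Up to the value of $K$, this class contains the Hölder balls of [10] on $\mathbb R^d$ or, after extension, on a cube.

**(A1)** The activation $\sigma$ is Lipschitz. Either it is piecewise linear with a finite, nonzero number of break points, or it is $C^3$ near a point where $\sigma''\neq0$ and equals the identity on some nondegenerate interval.

**(A2)** The loss $\ell$ is $K_\ell$-Lipschitz on $\mathbb R^2$.

**(A3)** The process has dependence index $a\in(0,\infty]$, in the following sense.

- If $a<\infty$, its $\beta$-mixing coefficients satisfy $\beta(j)\le Mj^{-a}$ for $j\geq1$.
- If $a=\infty$, there are $c,\gamma>0$ such that
$$|\operatorname{Cov}(g_1(Z_{t_1},\dots,Z_{t_k}),g_2(Z_{t_k+j}))|\le Mk\,e^{-cj^\gamma}\tag{2.1}$$
for all $t_1<\dots<t_k$, all $j\ge1$, and all $g_1,g_2$ that are bounded by $1$ and $1$-Lipschitz in each scalar coordinate. We then read $1/a=0$ and $a/(a+1)=1$.

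**(A4)** $h^*\in\mathcal C^{s,K}_{\rm loc}$.

**(A5)** $\|X_0\|_p\le M$ and $\|h^*(X_0)\|_r\le M$, where $0<p<\infty$, $1<r\le\infty$ and $p\le r$. Moreover $\mathbb E|Y_0|^{r_0}\le M$ for some $r_0\in(0,1]$.

Both dependence conditions of [10] imply (2.1). For strong mixing, the covariance is at most $4\alpha(j)$. For $\psi$-weak dependence [6], the condition in [10] gives $\epsilon(j)\le L_1(L_2k^\mu/(j+1))^k$ for every $k$, and we may assume $\mu\ge1$. Taking $k$ to be a small multiple of $j^{1/\mu}$ gives (2.1) with $\gamma=1/\mu$.

For the $L_1$ and Huber losses, comparing the conditional risks of $h^*$ and $0$ gives $|h^*(X_0)|\le2\mathbb E[|Y_0|\mid X_0]+C$. So an $r$-th moment of the output supplies the $r$-th moment in (A5). A bounded target corresponds to $r=\infty$, even with Cauchy noise.

By Markov's inequality, there is a point at which both $\|x\|$ and $|h^*(x)|$ are bounded by constants. With (A4), this gives
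$$|h^*(x)|\lesssim1+\|x\|.\tag{2.2}$$
If $p>r$, one can therefore raise $r$ to $p$, so the requirement $p\le r$ costs nothing.

Three further conditions are used only where stated.

**(A6)** (Growth) $|h^*(x)|\le M(1\vee\|x\|)^{p/r}$ for all $x$.

**(A7)** (Curvature) For some $\kappa\ge1$ and every integrable $h$,
$$\kappa^{-1}\,\mathbb E\,\omega(|h-h^*|(X_0))\le\mathcal E(h)\le\kappa\,\mathbb E\,\omega(|h-h^*|(X_0)).$$

**(A8)** (Tail dimension $d_0>0$) For all $u\ge1$ and $m\in(0,1]$, some union of at most $M(1+m^{-1/p}/u)^{d_0}$ cubes of side $u$ contains $X_0$ with probability at least $1-m$.

Up to the value of $M$, (A6) is automatic for bounded targets, and also when $p=r$ by (2.2). Markov's inequality shows that (A8) always holds with $d_0=d$.

### 2.2 Sums of truncated networks

A network of depth $L$ is a map $A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1$ from $\mathbb R^d$ to $\mathbb R$, where the $A_k$ are affine. Let $\mathcal H_\sigma(L,N,B,S)$ be the set of networks of depth at most $L$ and width at most $N$, with at most $S$ nonzero parameters, each bounded by $B$.

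Fix a constant $C_0\ge1$. For $J>0$, set
$$\mathcal H_n(J)=\mathcal H_\sigma(C_0\log n,\ S,\ n^{C_0},\ S),\qquad S=C_0\lceil J\rceil\log n.$$
For a finite set $\mathcal U$ of consecutive integer powers of $2$ and a positive function $J$ on $\mathcal U$, define
$$\mathcal M(\mathcal U,J)=\Big\{\sum_{u\in\mathcal U}T_{C_0u}\circ h_u:\ h_u\in\mathcal H_n(J(u))\Big\},$$
with $\mathcal M(\emptyset,J)=\{0\}$. We call $T_{C_0u}\circ h_u$ the branch of amplitude $u$. Branches of large amplitude will receive few parameters.

We also need fixed gates. Put $\vartheta_l(x)=\min\{1,(2-2^{-l}\|x\|)_+\}$, $\chi_0=\vartheta_0$, and $\chi_l=\vartheta_l-\vartheta_{l-1}$ for $l\ge1$. The $\chi_l$ form a Lipschitz partition of unity. For $l\ge1$, $\chi_l$ vanishes outside $\{2^{l-1}<\|x\|<2^{l+1}\}$.

## 3 Excess risk bounds for the DNN estimators

Tails and dependence enter through the exponent
$$\tau(d_0)=\min\left\{\frac1{1+\frac1a+\frac{d_0}p},\ \ \frac{1-\frac1r}{1+\frac1a+d_0\big(\frac1p-\frac1r\big)}\right\}.\tag{3.1}$$
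Note that $\tau(d_0)\le\min\{a/(a+1),\,1-1/r\}$. In the upper bounds, $C_0$ is any sufficiently large constant.

**Theorem 3.1.** Assume (A1)–(A6), with any $a\in(0,\infty]$. For $l\ge0$, set
$$m_l=2^{-lp},\qquad \bar u_l=2^{\lfloor lp/r\rfloor},\qquad J_l(u)=(2^l/w(u))^d.$$
Let $\mathcal U_l$ be the set of powers of two $u\le\bar u_l$ with $J_l(u)\le nm_l^{1+1/a}$. Then the ERM over $\{\sum_l\chi_lh_l:\ h_l\in\mathcal M(\mathcal U_l,J_l)\}$ satisfies
$$\mathbb E\,\mathcal E(\widehat h_n)\preceq n^{-\rho_1},\qquad \rho_1=\min\Big\{\frac12,\ \frac sd,\ \tau(d)\Big\}.$$

**Theorem 3.2.** Assume (A1)–(A5), (A7) and (A8), with $a\in[1,\infty]$. Set
$$\rho_2=\min\Big\{\frac{2s}{2s+d},\ \tau(d_0)\Big\},\qquad\delta=n^{-\rho_2},\qquad m(u)=\frac\delta{\omega(u)},\qquad J(u)=\frac{n\delta\,m(u)^{1/a}}{1\vee u}.$$
Let $u_-$ and $u_+$ be the smallest powers of two that are at least $\sqrt\delta$ and $\delta^{-1/(r-1)}$ respectively, and let $\mathcal U=\{u_-,2u_-,\dots,u_+\}$.

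1. The ERM over $\mathcal M(\mathcal U,J)$ satisfies $\mathbb E\,\mathcal E(\widehat h_n)\preceq n^{-\rho_2}$.
2. Suppose that $a=r=\infty$ and $\sigma$ is the ReLU. Then the same bound holds for the estimator of [10], that is, the ERM over $\{h\in\mathcal H_\sigma(L,N,B,S):\|h\|_\infty\le F\}$. Here $L=C_1\log n$, $N=S=C_1n\delta\log^2n$, $B=n^{C_1}$ and $F=C_1$, for a sufficiently large constant $C_1$.

**Theorem 3.3.** Let $M$ and $\kappa$ be sufficiently large. The infima below are over all estimators based on $D_n$.

1. For the $L_1$ loss and the processes satisfying (A3)–(A6), $\ \inf_{\widehat h}\sup\mathbb E\,\mathcal E(\widehat h)\gtrsim n^{-\rho_1}$.
2. For the $L_1$ or Huber loss, $d_0\in\{1,\dots,d\}$, and the processes satisfying (A3)–(A5), (A7) and (A8), $\ \inf_{\widehat h}\sup\mathbb E\,\mathcal E(\widehat h)\gtrsim n^{-\rho_2}$.

For $r<\infty$, both statements remain true under the additional restriction $\|Y_0\|_r\le M$.

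**Remark 3.4 (comparison with [10]).** Take a bounded target and $a=\infty$.

- If $p\ge d$, then $\rho_1=\min\{1/2,s/d\}$. This exceeds (1.1) whenever $\rho_{\rm KW}<1/2$, which includes all cases with $\gamma\le1$ or $s\le d$. Under (A7) and $p\ge2s$, we get $\rho_2=2s/(2s+d)$, which always exceeds (1.1).
- The lower bound $n^{-1/2}$ is proved with bounded i.i.d. data and a constant target. Hence [10, Theorem 3.1] fails when $\rho_{\rm KW}>1/2$. Its proof bounds $\mathbb Eg^2$ by a multiple of $\mathbb Eg$ for a loss difference $g$, and this requires a condition such as (A7), because $g$ can change sign.
- A tail condition on the input, which [10] does not state, is necessary. Indeed $\tau(d)=p/(p+d)$ tends to $0$ with $p$.

**Remark 3.5.** For a bounded target, $d_0=d$ and $a\ge1$, Stone's exponent is attainable under (A7) exactly when
$$\frac1a+\frac dp\le\frac d{2s}.$$
Thus slower mixing must be compensated by lighter tails. For $a=\infty$ this is the threshold $p=2s$, known from [14] for independent data.

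The logarithmic factors are not optimized, and the architectures depend on the parameters of the problem. We do not treat polynomial $\alpha$-mixing, or the sharp rate under (A7) when $a<1$.

## 4 Robust nonparametric regression

In this section, $\ell$ is the $L_1$ loss or the Huber loss with a fixed parameter. Fix $c_0>0$. Call a density *admissible* if it is symmetric, at most $1/c_0$ everywhere, and at least $c_0$ on $[-c_0,c_0]$. Gaussian, Student and Cauchy densities are admissible for small $c_0$.

**Proposition 4.1.** Suppose that $Y_t=h^*(X_t)+\xi_t$ and that the conditional density of $\xi_0$ given $X_0$ is admissible. Then $h^*$ is a target and (A7) holds.

### Application to autoregressive models

Consider the stationary causal solution of
$$Y_t=f(X_t)+\xi_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-d}),\tag{4.1}$$
with i.i.d. innovations. Fix $s\ge1$, $1<r<\infty$ and $\bar\alpha\in(0,1)$. Let $\mathcal A$ be the set of models (4.1) such that:

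- $\xi_0$ has an admissible density and $\|\xi_0\|_r\le M$;
- $f\in\mathcal C_{\rm loc}^{s,K}$ and $|f(0)|\le K$;
- $|f(x)-f(x')|\le\sum_i\alpha_i|x_i-x_i'|$ for some $\alpha_i\ge0$ with $\sum_i\alpha_i\le\bar\alpha$.

**Theorem 4.2.** Let $\rho_3=\min\{\frac{2s}{2s+d},\,1-\frac1r\}$. The ERM of Theorem 3.2(1), tuned with $a=\infty$, $p=r$ and $d_0=r/(r-1)$, satisfies
$$\sup_{\mathcal A}\mathbb E\,\mathcal E(\widehat h_n)\preceq n^{-\rho_3}.$$
If $M$ is large enough and $c_0$ small enough, then $\inf_{\widehat h}\sup_{\mathcal A}\mathbb E\,\mathcal E(\widehat h)\gtrsim n^{-\rho_3}$ for all large $n$.

**Remark 4.3.** Stone's exponent is attained exactly when $r\ge1+2s/d$. For independent regression with $p=r$, Theorem 3.3 also imposes the term $r/(r+d)$, which is strictly smaller than $\rho_3$ when $d\ge2$ and $d/(d-1)<r<2s$. That term disappears here because a large input is typically caused by one large innovation: we prove (A8) for every $d_0>1$.

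As an example, the threshold model DGP1 of [10] with $t(2)$ innovations belongs to $\mathcal A$ with $d=3$, $s=1$, $\bar\alpha=0.65$ and any $r<2$. Theorem 4.2 gives the exponent $2/5$. Formula (1.1) with $\gamma=1$ would give less than $1/16$, and it does not cover this unbounded target.

## 5 Proofs of the main results

Set $R_n=\lceil n^{2/\min(p,r_0)}\rceil$. By (A5), $\mathbb P(\|Z_0\|>R_n)\lesssim n^{-2}$. We enlarge the probability space when needed.

### 5.1 Auxiliary lemmas

The first lemma is the usual entropy bound for sparse networks [16, 18].

**Lemma 5.1.** Let $J\le n$ and let $A$ be a constant. The members of $\mathcal H_n(J)$ are $e^{C\log^2n}$-Lipschitz. For the supremum norm on $[-n^A,n^A]^d$, the class contains a $1/n$-net of log-cardinality $\preceq\lceil J\rceil$.

*Proof.* Each of the $O(\log n)$ layers multiplies magnitudes and errors by at most $n^C$. The network is therefore $e^{C\log^2n}$-Lipschitz in its input and, on the cube, in its parameters. After adding inactive units, there are at most $n^{CS}$ choices of depth and support. For each choice, round the nonzero parameters toward zero on a grid of step $e^{-C'\log^2n}$. $\square$

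**Lemma 5.2.** Assume (A3) and (A5), and let $J\ge1$. Let $\mathcal G$ be a finite set of functions $\mathbb R^{d+1}\to[-1,1]$ with $\log|\mathcal G|\preceq J$. Suppose that $|g(z)-g(z')|\le1/n$ for all $g\in\mathcal G$ whenever $\|z-z'\|\le e^{-C\log^2n}$.

Then there is a random variable $W\ge0$ with $\mathbb EW\preceq(J/n)^{a/(a+1)}$ such that, simultaneously for all $g\in\mathcal G$,
$$|\nu_ng|\preceq\sqrt{\tfrac Jn\,(Pg^2)^{1-1/a}}+W\quad\text{if }a\ge1,\qquad\qquad|\nu_ng|\preceq W\quad\text{if }a<1.$$

*Proof.* We may assume $J\le n$. Put $H=\log|\mathcal G|+3\log n$, so that $H\preceq J$.

**Case 1: $a<\infty$.** Cut $\{1,\dots,n\}$ into consecutive blocks of length $q=\lceil(n/J)^{1/(a+1)}\rceil$, the last one possibly shorter. Berbee's lemma [2] provides copies of the blocks such that the odd-numbered copies are independent, the even-numbered copies are independent, and each copy differs from its original with probability at most $\beta(q)$. Passing to the copies changes every $\nu_ng$ by at most a common random variable of mean at most $2\beta(q)$.

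The sum of $g$ over a block of length $k$ has variance at most $kV(g)$, where
$$V(g)=Pg^2+2\sum_{1\le j<q}\min\{Pg^2,\,4Mj^{-a}\}.$$
Apply Bernstein's inequality to the odd blocks and to the even blocks. Outside an event of probability $O(1/n)$, the copies satisfy
$$|\nu_ng|\lesssim\sqrt{V(g)H/n}+qH/n\qquad\text{for all }g\in\mathcal G.$$
On the exceptional event we use $|\nu_ng|\le2$. Each of $\beta(q)$, $qH/n$ and $1/n$ is $\preceq(J/n)^{a/(a+1)}$, so these contributions go into $W$.

If $a\ge1$, the inequality $\min(x,y)\le x^{1-1/a}y^{1/a}$ gives $V(g)\lesssim(Pg^2)^{1-1/a}\log n$. If $a<1$, then $V(g)\lesssim q^{1-a}$ and $\sqrt{q^{1-a}J/n}\lesssim(J/n)^{a/(a+1)}$.

**Case 2: $a=\infty$.** We discretize before comparing with independent variables, an idea that goes back to Bradley [3]. Choose $\eta\le e^{-C\log^2n}$ with $1/\eta$ an integer and $\log(1/\eta)\lesssim\log^2n$. Let $\Gamma=\eta\mathbb Z^{d+1}\cap[-R_n,R_n]^{d+1}$.

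Given the process, round each coordinate of each $T_{R_n}Z_t$ to one of the two adjacent multiples of $\eta$, independently and without bias. Call the result $\widetilde Z_t\in\Gamma$. The conditional probability of an event concerning some of the $\widetilde Z_t$ is a $[0,1]$-valued function of the corresponding $Z_t$, and it is $1/\eta$-Lipschitz in each coordinate.

Take times $t_1<\dots<t_{k+1}$ spaced by $q$. By conditional independence and (2.1), for $E\subset\Gamma^k$ and $v\in\Gamma$,
$$\big|\operatorname{Cov}\big(\mathbf 1_E(\widetilde Z_{t_1},\dots,\widetilde Z_{t_k}),\ \mathbf 1\{\widetilde Z_{t_{k+1}}=v\}\big)\big|\le Mk\eta^{-2}e^{-cq^\gamma}.$$
Every subset of $\Gamma^{k+1}$ is a disjoint union of sets $E_v\times\{v\}$. Sum over $v$ and use induction on $k$. Along each residue class modulo $q$ in $\{1,\dots,n\}$, the law of $(\widetilde Z_t)$ is then within total variation distance $Mn^2|\Gamma|\eta^{-2}e^{-cq^\gamma}$ of the product law. This is at most $n^{-2}$ for some $q\preceq1$.

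Apply Bernstein's inequality to each of the at most $\min(q,n)$ nonempty classes, and add the bounds using the Cauchy–Schwarz inequality. Outside an event of probability $O(1/n)$, for all $g\in\mathcal G$,
$$\Big|\frac1n\sum_{t=1}^ng(\widetilde Z_t)-\mathbb Eg(\widetilde Z_0)\Big|\lesssim\sqrt{\frac{qH\,\mathbb Eg(\widetilde Z_0)^2}{n}}+\frac{qH}n.$$
Finally, $|g(\widetilde Z_t)-g(Z_t)|\le1/n+2\cdot\mathbf 1\{\|Z_t\|>R_n\}$. This bound does not depend on $g$ and has mean $O(1/n)$. It also gives $\mathbb Eg(\widetilde Z_0)^2\le Pg^2+C/n$, and the claim follows. $\square$

The next lemma uses local Taylor expansions as in [18, 22], and the treatment of general activations in [16].

**Lemma 5.3.** Assume (A1), (A4) and (A5), and fix $A\ge1$. Let $\mathcal U=\{u_-,\dots,u_+\}\subset[n^{-A},n^A]$ and $J\le n$ on $\mathcal U$. For each $u\in\mathcal U$, let $G_u\subset[-n^A,n^A]^d$ be covered by at most $A\lceil J(u)\rceil$ cubes of side $w(u)$.

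If $C_0$ is large enough, some $h^\circ\in\mathcal M(\mathcal U,J)$ satisfies, for all $x\in\mathbb R^d$,
$$|h^\circ(x)-h^*(x)|\lesssim u_-+\sum_{u\in\mathcal U}u\,\mathbf 1\{x\notin G_u\}+(|h^*(x)|-4Mu_+)_+.$$

*Proof.* **Step 1: Elementary operations.** Call a function *realizable* if, for every fixed $A'$, it can be approximated within $n^{-A'}$, on arguments bounded by $n^{A'}$, by a network of bounded width, depth $O(\log n)$ and parameters $n^{O(1)}$. We show that $z$, $|z|$ and $z^2$ are realizable. The identity is reproduced exactly, by rescaling into an interval where $\sigma$ is affine and nonconstant.

Let $\Sigma_\varepsilon(z)=\sigma(t_0+\varepsilon z)+\sigma(t_0-\varepsilon z)-2\sigma(t_0)$, with $\varepsilon$ a sufficiently small power of $n$.

Suppose that $\sigma$ is piecewise linear and $t_0$ is a break point. Then $\Sigma_\varepsilon(z)$ is a nonzero multiple of $\varepsilon|z|$, so $|z|$ and the ReLU are reproduced exactly. By [22, Proposition 2], $z^2$ is approximated on $[0,1]$ within $4^{-k}$ by a ReLU network of depth $O(k)$ with bounded width and weights. Rescaling shows that $z^2$ is realizable.

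Suppose instead that $\sigma$ is $C^3$ near $t_0$ and $\sigma''(t_0)\ne0$. Then $\Sigma_\varepsilon(z)/(\varepsilon^2\sigma''(t_0))=z^2+O(\varepsilon|z|^3)$, so squares and products need only one layer. To obtain $|z|$ on $[-1,1]$, put $z_0=z$ and $z_{j+1}=z_j(3-z_j^2)/2$. For $0<z<1$, the iterates stay in $(0,1)$, and each step multiplies $z_j/(1-z_j)$ by
$$\frac{3-z_j^2}{2-z_j-z_j^2}\ge\frac32.$$
By symmetry and continuity, $\big||z|-zz_k\big|\le(2/3)^k$ on $[-1,1]$. The iteration is $5$-Lipschitz on $[-2,2]$, so $k=O(\log n)$ steps amplify the errors only polynomially. Hence $|z|$ is realizable.

In both cases, products are realizable by polarization.

Let $\Lambda(x)=\prod_i(1-|x_i|)_+$. An *atom* is a function $b\,\Lambda((x-v)/w)(x-v)^\alpha$ with $|\alpha|\le\underline s$ and with $|b|,\|v\|,w,1/w\le n^{O(1)}$. It is obtained from a bounded number of the operations above, each of which has a polynomial Lipschitz constant on the relevant range. So atoms are realizable. Pad their depths with the identity and place them in parallel. A sum of $k\lesssim n$ atoms is then approximated to any fixed polynomial accuracy with depth $O(\log n)$, width $O(k)$ and $O(k\log n)$ nonzero parameters.

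**Step 2: Decomposition by amplitude.** Define
$$f_u(x)=\sum_{v\in w(u)\mathbb Z^d}\Lambda\Big(\frac{x-v}{w(u)}\Big)Q_v(x).$$
Here $Q_v$ is the Taylor polynomial of $h^*$ at $v$, of degree $\underline s$ if $u\le1$ and of degree $0$ if $u>1$. The weights form a partition of unity, so (A4) gives $\|f_u-h^*\|_\infty\le C'u$.

Put $\Delta_u=f_u-f_{2u}$ for $u<u_+$, and $\Delta_{u_+}=f_{u_+}$. Take $C_0\ge3C'+4M$. Then $T_{C_0u}\Delta_u=\Delta_u$ for $u<u_+$, and telescoping gives
$$\Big|\sum_{u\in\mathcal U}T_{C_0u}\Delta_u-h^*\Big|\le C'u_-+(|f_{u_+}|-C_0u_+)_+\le C'u_-+(|h^*|-4Mu_+)_+.$$

A cube of side $w(u)$ meets the supports of a bounded number of terms of $f_u$ and $f_{2u}$. On $G_u$, the function $\Delta_u$ is therefore a sum of $O(\lceil J(u)\rceil)$ atoms, whose coefficients are polynomially bounded by (2.2) and (A4). By Step 1, if $C_0$ is large enough, some $h_u\in\mathcal H_n(J(u))$ is within $u_-/|\mathcal U|$ of $\Delta_u$ on $G_u$. Off $G_u$, we have $|T_{C_0u}h_u-T_{C_0u}\Delta_u|\le2C_0u$. Take $h^\circ=\sum_uT_{C_0u}\circ h_u$. $\square$

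### 5.2 Proof of Theorem 3.1

Splitting into dyadic shells follows the treatment of empirical measures under moment conditions in [8]. Write $\rho=\rho_1$ and
$$z_l(u)=\frac{J_l(u)}{nm_l^{1+1/a}}.$$
Since $\bar u_l\le m_l^{-1/r}\le2^l$, we have $J_l(u)\ge1$ for $u\le\bar u_l$. Hence $\mathcal U_l$ is empty for $l>l_n:=\lfloor p^{-1}\log_2n\rfloor$. If $\mathcal U_l$ is nonempty, its largest element is $\bar u_l$, it lies in $[n^{-s/d},n]$, and $J_l\le n$ on it.

**Step 1: A scaling inequality.** We claim that
$$u\,m_l\,z_l(u)^\rho\le n^{-\rho}\qquad\text{for }0<u\le m_l^{-1/r}.\tag{5.1}$$
After multiplication by $n^\rho$, the left side equals
$$u\,w(u)^{-d\rho}\,m_l^{1-\rho(1+1/a+d/p)}.$$
For $u\le1$ this is at most $1$, because $\rho\le s/d$ and $\rho$ is at most the first term of $\tau(d)$. At $u=m_l^{-1/r}$ it equals
$$m_l^{\,1-1/r-\rho(1+1/a+d(1/p-1/r))},$$
which is at most $1$ by the second term of $\tau(d)$. Between $1$ and $m_l^{-1/r}$ it is a monomial in $u$, hence monotone. This proves (5.1).

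**Step 2: The approximation error.** We have $\mathbb P(\chi_l(X_0)\ne0)\lesssim m_l$. By (A6), $|h^*|\le4M\bar u_l$ wherever $\chi_l\ne0$.

Suppose that $\mathcal U_l$ is nonempty, with smallest element $u_-$. Lemma 5.3, applied with $G_u=[-2^{l+1},2^{l+1}]^d$, gives $h_l^\circ$ with $\mathbb E[(\chi_l|h_l^\circ-h^*|)(X_0)]\lesssim u_-m_l$. Since $z_l(u_-/2)>1$, (5.1) gives $u_-m_l\le2n^{-\rho}$.

If $\mathcal U_l$ is empty, then $h_l^\circ=0$ and the same expectation is $\lesssim\bar u_lm_l$. Now $z_l(\bar u_l)>1$, so $\bar u_lm_l\le n^{-\rho}$. Moreover,
$$\sum_{l>l_n}\bar u_lm_l\le\sum_{l>l_n}m_l^{1-1/r}\lesssim n^{-(1-1/r)}\le n^{-\rho}.$$
By (A2), the function $h^\circ=\sum_l\chi_lh_l^\circ$ satisfies $\mathcal E(h^\circ)\preceq n^{-\rho}$.

**Step 3: The stochastic error.** Every $h$ in the class vanishes for $\|x\|\ge2^{l_n+1}$. Replace each of its networks by a nearest element of the net of Lemma 5.1. This gives $\widetilde h$ with $\|h-\widetilde h\|_\infty\preceq1/n$. Let $\pi_uh$ be obtained from $\widetilde h$ by deleting all branches of amplitude less than $u$. With $\ell_0$ the loss of the zero predictor,
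$$\ell_{\widetilde h}-\ell_0=\sum_{l\le l_n+1}\ \sum_u\chi_l\,(\ell_{\pi_uh}-\ell_{\pi_{2u}h}).$$

The term $(l,u)$ vanishes unless $u\in\mathcal U_k$ for some $k$ with $|k-l|\le1$. Fix such a $k$. The term is bounded by $K_\ell C_0u$, and it is supported on a set of probability $\lesssim m_k$. It depends only on branches of amplitude at least $u$ in the shells $l-1$, $l$ and $l+1$. As $h$ varies, it therefore ranges over a set of log-cardinality $\preceq J_k(u)$.

Apply Lemma 5.2 to this term divided by $K_\ell C_0u$. The continuity condition holds by Lemma 5.1 and (A2). We obtain
$$\mathbb E\sup_h\big|\nu_n\big(\chi_l(\ell_{\pi_uh}-\ell_{\pi_{2u}h})\big)\big|\preceq u\,m_k\big(z_k(u)^{1/2}+z_k(u)^{a/(a+1)}\big)\le2n^{-\rho}.$$
The last inequality uses $z_k(u)\le1$, $\rho\le\min\{1/2,a/(a+1)\}$ and (5.1). There are $O(\log^2n)$ terms, so $\mathbb E\sup_h|\nu_n(\ell_h-\ell_0)|\preceq n^{-\rho}$.

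**Step 4: Conclusion.** The definition of the ERM gives $\mathcal E(\widehat h_n)\le\mathcal E(h^\circ)+2\sup_h|\nu_n(\ell_h-\ell_0)|$. Steps 2 and 3 complete the proof. $\square$

### 5.3 Proof of Theorem 3.2

Since $\rho_2\le1-1/r$, we have $u_+\le2n$ and $|\mathcal U|\lesssim\log n$. On $\mathcal U$, we have $m\le1$ and $J\le n$, and $J$ is nonincreasing. By (A5),
$$\mathbb E(|h^*(X_0)|-Mu_+)_+\le Mu_+^{1-r}\le M\delta\tag{5.2}$$
when $r<\infty$. The left side is zero when $r=\infty$.

**Step 1: The approximation error.** Put
$$k(u)=\frac{m(u)^{-1/p}}{1\vee u},\qquad N(u)=k(u)^{d_0}(1\wedge u)^{-d/s}.$$
We claim that $k\ge1$ and $N\le J$ on $[\sqrt\delta,\delta^{-1/(r-1)}]$. Both $k$ and $N/J$ are monomials on either side of $u=1$, so it suffices to check three points.

- At $u=\sqrt\delta$, we have $k=1$, and $N\le J$ reads $\delta^{-d/(2s)}\le n\delta$.
- At $u=1$, we have $k=\delta^{-1/p}$, and $N\le J$ reads $\delta^{-d_0/p}\le n\delta^{1+1/a}$.
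- At $u=\delta^{-1/(r-1)}$ with $r<\infty$, we have $m=\delta^{r/(r-1)}$ and $k=m^{-(1/p-1/r)}$. Here $N\le J$ reads $m^{-d_0(1/p-1/r)}\le nm^{1+1/a}$.

These three inequalities say that $\rho_2$ is at most $2s/(2s+d)$ and at most each of the two terms in (3.1). The claim follows. In particular, $1\lesssim N(u)\lesssim J(u)$ on $\mathcal U$.

Let $G_u$ be the set given by (A8) for the side $1\vee u$ and the mass $m(u)$, intersected with $[-R_n,R_n]^d$. It is covered by $O(N(u))$ cubes of side $w(u)$, and $\mathbb P(X_0\notin G_u)\le m(u)+Cn^{-2}$. Let $h^\circ$ be given by Lemma 5.3. We have $\omega(t_1+\dots+t_j)\le j^2\sum_i\omega(t_i)$. Together with (A7) and (5.2), this gives
$$\mathcal E(h^\circ)\preceq\omega(u_-)+\sum_{u\in\mathcal U}\omega(u)\big(m(u)+n^{-2}\big)+\delta\preceq\delta.\tag{5.3}$$

**Step 2: The stochastic error.** We show that there is a random variable $W'\ge0$ with $\mathbb EW'\preceq\delta$ such that
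$$|\nu_n(\ell_h-\ell_{h^*})|\le\tfrac12\mathcal E(h)+W'\qquad\text{for all }h\in\mathcal M(\mathcal U,J).\tag{5.4}$$
Replacing each network by a nearest element of its net on $[-R_n,R_n]^d$ changes $h(x)$ by at most $|\mathcal U|/n+4C_0u_+\mathbf 1\{\|x\|>R_n\}$. This bound has mean $\preceq1/n$. So it suffices to prove (5.4) when all the networks belong to the nets.

We use chaining with a truncation at each level, in the spirit of [17]. For $u\in\mathcal U\cup\{2u_+\}$, let $\pi_uh$ be the sum of the branches of amplitude at least $u$. Then $\|h-\pi_uh\|_\infty\le C_0u$. Define
$$\psi_u=\pi_uh-T_{2C_0u}(\pi_uh-h^*).$$
We have $|\psi_u-h|\le3C_0u$ everywhere, and $\psi_u=h^*$ wherever $|h-h^*|\le C_0u$. Write
$$\ell_h-\ell_{h^*}=(\ell_h-\ell_{\psi_{u_-}})+\sum_{u\in\mathcal U}(\ell_{\psi_u}-\ell_{\psi_{2u}})+(\ell_{\psi_{2u_+}}-\ell_{h^*}).\tag{5.5}$$

The function $\psi_{2u_+}=T_{4C_0u_+}h^*$ does not depend on $h$. By (5.2), the last term of (5.5) contributes to $|\nu_n(\ell_h-\ell_{h^*})|$ a random variable of mean $O(\delta)$.

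For $u\in\mathcal U$, let $g_u=(\ell_{\psi_u}-\ell_{\psi_{2u}})/(9K_\ell C_0u)$. Then $|g_u|\le\mathbf 1\{|h-h^*|>C_0u\}$. By Markov's inequality and (A7), $Pg_u^2\le\kappa\mathcal E(h)/\omega(u)$. Hence
$$Pg_u^2\lesssim m(u)\big(1+\mathcal E(h)/\delta\big).\tag{5.6}$$
The function $g_u$ depends only on the branches of amplitude at least $u$. Since $J$ is nonincreasing and $J\gtrsim1$, it ranges over a set of log-cardinality $\preceq J(u)$. The first term of (5.5), normalized in the same way with $u=u_-$, satisfies the same cardinality bound. It also satisfies (5.6), because $m(u_-)\ge1/4$.

The continuity condition of Lemma 5.2 follows from Lemma 5.1, (A2) and (A4). The definition of $J$ gives
$$u^2\,\frac{J(u)}n\,m(u)^{1-1/a}=\delta^2,\qquad u\Big(\frac{J(u)}n\Big)^{a/(a+1)}=\delta\,(1\wedge u)^{1-2/(a+1)}\le\delta,$$
where the last inequality uses $a\ge1$. Apply Lemma 5.2 at each level and sum. For all $h$,
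$$|\nu_n(\ell_h-\ell_{h^*})|\preceq\sqrt{\delta(\delta+\mathcal E(h))}+W'',\qquad\mathbb EW''\preceq\delta.$$
The arithmetic–geometric mean inequality now gives (5.4).

**Step 3: Conclusion.** By the definition of the ERM and (5.4),
$$\tfrac12\mathcal E(\widehat h_n)\le\tfrac32\mathcal E(h^\circ)+2W'.$$
With (5.3), this proves part 1.

In part 2, we have $u_+=1$ and $J\equiv n\delta$. The truncations and the identity are ReLU networks of bounded size. So for large $C_1$, the class in part 2 contains $\mathcal M(\mathcal U,J)$, and hence $h^\circ$. By the argument of Lemma 5.1, this class contains a $1/n$-net on $[-R_n,R_n]^d$ of log-cardinality $\preceq n\delta$.

Almost surely $h^*(X_0)=T_Mh^*(X_0)$. The functions $g=\ell_h-\ell_{T_Mh^*}$ are uniformly bounded, and $Pg^2\lesssim\mathcal E(h)$ by (A7). One application of Lemma 5.2 gives (5.4) for this class, and we conclude as before. $\square$

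### 5.4 Proof of Proposition 4.1

Fix $x$, and let $\varphi(t)=\mathbb E[\ell(t,\xi_0)-\ell(0,\xi_0)\mid X_0=x]$. The derivative $\varphi'$ is bounded, nondecreasing and absolutely continuous, and $\varphi'(0)=0$ by symmetry.

For the $L_1$ loss, $\varphi''$ is twice the conditional density. For the Huber loss with parameter $b$, $\varphi''(t)=\mathbb P(|\xi_0-t|\le b\mid X_0=x)$. In both cases $\varphi''\lesssim1$ everywhere and $\varphi''\gtrsim1$ on $[-c_0,c_0]$. Hence $|\varphi'(t)|\asymp\min(|t|,1)$ and $\varphi(t)\asymp\omega(|t|)$. Take $t=h(x)-h^*(x)$ and integrate over $x$. $\square$

### 5.5 Proof of Theorem 3.3

Let $\phi$ be a smooth function supported in $(-1,1)^d$, with $0\le\phi\le\phi_0$ and $\phi=\phi_0$ on $[-1/2,1/2]^d$. Scale it so that $\phi_0\in(0,1/4]$ is small. Then, for every $u>0$, any signed sum of translates of $u\phi(\cdot/w(u))$ over disjoint cubes belongs to $\mathcal C^{s,K}_{\rm loc}$. We repeatedly use
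$$\omega(|y-v|)+\omega(|y+v|)\ge\omega(|v|).\tag{5.7}$$

We also use Assouad's lemma [21, Theorem 2.12]. Suppose that the laws indexed by $\theta\in\{\pm1\}^J$ have Kullback–Leibler divergence at most $C$ between neighbours. Then every estimator of $\theta$ makes at least $Je^{-C}/4$ errors in expectation, for some $\theta$.

**Step 1: The tail terms.** Let $d_0\in\{1,\dots,d\}$, $b\in\{0,1/r\}$ and $\zeta=1+1/a+d_0(1/p-b)\ge1$. For a small constant $\varepsilon>0$, set
$$m=\varepsilon n^{-1/\zeta},\qquad u=m^{-b},\qquad R=m^{-1/p},\qquad q=\lfloor m^{-1/a}\rfloor,\qquad k=\lfloor R/u\rfloor\ge1.$$
Consider the $J=k^{d_0}$ points
$$x_j=(R+2uj_1,\,2uj_2,\dots,2uj_{d_0},0,\dots,0),\qquad j\in\{1,\dots,k\}^{d_0}.$$
Let $(V_t)$ be i.i.d., equal to $0$ with probability $1-m/q$ and otherwise uniform on these points. Let $X_t$ be the most recent nonzero value among $V_{t-q+1},\dots,V_t$, or $0$ if there is none. Put
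$$h_\theta(x)=\sum_j\theta_j\,u\,\phi\big((x-x_j)/u\big),\qquad Y_t=h_\theta(X_t)+\xi_t,$$
where the $\xi_t$ are i.i.d. standard Gaussian and independent of $(V_t)$. We check the assumptions.

- We have $m/2\le\mathbb P(X_0\ne0)\le m$, and the points $x_j$ are equally likely. Also $\|X_0\|\le3R$, $h_\theta(0)=0$ and $|h_\theta|\le m^{-1/r}$. This gives (A5), and $\|Y_0\|_r\lesssim1$ if $r<\infty$.
- (A4) holds by the choice of $\phi$. The function $h_\theta$ vanishes for $\|x\|\le R$ and is bounded by $R^{p/r}$, which gives (A6). Proposition 4.1 gives (A7).
- In (A8), one cube suffices for a mass $m'\ge m$. If $m'<m$, cover $[0,3R]^{d_0}\times\{0\}$ and use $R\le(m')^{-1/p}$.
- If $a=\infty$, then $q=1$ and the data are i.i.d. Otherwise, $\beta(j)=0$ for $j\ge q$. For $1\le j<q$, replace $(V_t)_{t\le0}$ by an independent copy. This makes $(Z_t)_{t\ge1}$ independent of the past and alters it with probability at most $2m$. Thus $\beta(j)\le2m\le2j^{-a}$, which gives (A3).

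A given point $x_j$ occurs among $X_1,\dots,X_n$ with probability at most
$$\frac{(n+q)m}{qJ}\le2^{d_0+1}nm^\zeta+m\le\frac12,$$
provided $\varepsilon$ is small. Draw $\theta$ uniformly. On the event that $x_j$ does not occur, $\theta_j$ is independent of the data. By (5.7), $\mathbb E\,\omega(|\widehat h(x_j)-h_\theta(x_j)|)\ge\omega(\phi_0u)/4\gtrsim u$. Summing over $j$ and using (A7), the Bayes excess risk is $\gtrsim um\asymp n^{-(1-b)/\zeta}$.

The two values of $b$ give the lower bound $n^{-\tau(d_0)}$, for both losses.

**Step 2: The classical terms.** The remaining examples are i.i.d., with inputs in $[0,1]^d$ and bounded targets. They satisfy (A3)–(A6) and (A8).

*The term $n^{-1/2}$, for the $L_1$ loss.* Let $Y_0\in\{\pm1\}$ be independent of $X_0$, with $\mathbb P(Y_0=1)=1/2\pm\varepsilon$ and $\varepsilon=1/(4\sqrt n)$. The targets are the constants $\pm1$. Since $|y-1|+|y+1|\ge2$, the two excess risks of any $h$ sum to at least $4\varepsilon$. The divergence between the two sample laws is $O(n\varepsilon^2)=O(1)$. Apply Assouad's lemma with $J=1$.

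*The term $n^{-s/d}$, for the $L_1$ loss* (compare [13]). Let $X_0$ be uniform on the centres of at least $2n$ disjoint cubes of side $2w$, with $w\asymp n^{-1/d}$. Let $Y_0=h_\theta(X_0)$, where
$$h_\theta(x)=\sum_j\theta_jw^s\phi\big((x-x_j)/w\big).\tag{5.8}$$
Each centre is unobserved with probability at least $1/2$, and $\mathcal E(h)=\mathbb E|h-h_\theta|(X_0)$. For uniform $\theta$, the Bayes excess risk is at least $\phi_0w^s/2$.

*The term $n^{-2s/(2s+d)}$, for both losses.* Take $X_0$ uniform on $[0,1]^d$ and standard Gaussian noise, so that (A7) holds. Use (5.8) with $w\asymp n^{-1/(2s+d)}$ and $J\asymp w^{-d}$ cubes. The divergence between neighbours is $O(nw^{2s+d})=O(1)$.

Given $\widehat h$, estimate $\theta_j$ by the sign that minimizes the integral of $\omega(|\widehat h-h_\theta|)$ over cube $j$. By (5.7) and (A7), each wrong sign contributes $\gtrsim w^{2s+d}$ to the excess risk. Assouad's lemma gives the lower bound $w^{2s}$, up to a constant. $\square$

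### 5.6 Proof of Theorem 4.2

**Step 1: Moments and dependence.** Put $\lambda=\bar\alpha^{1/d}$. The contraction $y\mapsto f(y,\dots,y)$ has a fixed point $y^\circ$, with $|y^\circ|\le K/(1-\bar\alpha)$. For a finitely supported sequence $\mathbf v=(v_j)_{j\ge0}$, start (4.1) at $y^\circ$ in the remote past and use $v_j$ as the innovation at time $-j$. Let $\Phi(\mathbf v)$ be the resulting value of $X_1$.

A change of size $\varepsilon$ in one innovation moves the output $j$ steps later by at most $\lambda^j\varepsilon$. This follows by induction from $\sum_i\alpha_i\lambda^{j-i}\le\lambda^j$. Hence
$$\|\Phi(\mathbf v)-\Phi(\mathbf v')\|\le\lambda^{-d}\sum_{j\ge0}\lambda^j|v_j-v'_j|.\tag{5.9}$$
Extend $\Phi$ by continuity. The stationary causal solution is $X_{t+1}=\Phi(\xi_t,\xi_{t-1},\dots)$.

Inequality (5.9) gives $\|X_0\|_r+\|Y_0\|_r+\|f(X_0)\|_r\lesssim1$, so (A5) holds with $p=r$. Next, replace the innovations up to time $t_k$ by independent copies. This makes $Z_{t_k+j}$ independent of the past and changes it by $O(\lambda^j)$ in mean, so (2.1) holds with $\gamma=1$. Proposition 4.1 gives (A7) with $h^*=f$.

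**Step 2: Condition (A8) holds for every $d_0>1$.** Fix $u\ge1$. Let $k_j$ be $\lambda^{j/2}\xi_{-j}/u$ rounded toward zero. By the Borel–Cantelli lemma, $\mathbf k=(k_j)_{j\ge0}$ is almost surely finitely supported. We have $|\xi_{-j}-u\lambda^{-j/2}k_j|\le u\lambda^{-j/2}$. By (5.9), $X_1$ lies within $O(u)$ of a point determined by $\mathbf k$. Each value of $\mathbf k$ therefore requires $O(1)$ cubes of side $u$.

Define
$$\Pi(\mathbf k)=\prod_{j:\,k_j\ne0}u\lambda^{-j/4}|k_j|.$$
Each factor is at most $\lambda^{j/4}|\xi_{-j}|$. By independence,
$$\mathbb E\,\Pi(\mathbf k)^r\le\prod_{j\ge0}(1+\lambda^{jr/4}M^r)\lesssim1.$$
So $\mathbb P(\Pi(\mathbf k)>t)\le m$ for $t=Cm^{-1/r}$.

On the other hand, summing over all nonzero finitely supported integer sequences and using $u\ge1$,
$$\sum_{\mathbf k\ne0}\Pi(\mathbf k)^{-d_0}=\prod_{j\ge0}\Big(1+2u^{-d_0}\lambda^{jd_0/4}\sum_{i\ge1}i^{-d_0}\Big)-1\lesssim u^{-d_0}.$$
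Hence at most $1+C(t/u)^{d_0}$ sequences satisfy $\Pi(\mathbf k)\le t$. This proves (A8), uniformly over $\mathcal A$.

For $a=\infty$, $p=r$ and $d_0=r/(r-1)$, both terms in (3.1) equal $1-1/r$. Theorem 3.2 gives the upper bound.

**Step 3: The lower bound $n^{-2s/(2s+d)}$.** Use standard Gaussian innovations and $f=h_\theta$ from (5.8), with $w\asymp n^{-1/(2s+d)}$. Since $s\ge1$, the contraction condition holds when $\phi_0$ is small.

Because $|h_\theta|\le1$, the stationary density of $X_1$ is within a factor $e^{C(1+\|x\|)}$ of the standard Gaussian density. It is therefore bounded above and below on $[0,1]^d$, and the divergence between any two of these densities is $O(1)$. By the chain rule, the divergence between neighbouring laws of $D_n$ is $O(1+nw^{2s+d})=O(1)$. The last argument of Section 5.5 now applies without change.

**Step 4: The lower bound $n^{-(1-1/r)}$.** Set $m=1/(4n)$ and $R=m^{-1/r}$. Let $\xi_t=G_t+RV_t$, where $G_t$ is standard Gaussian and independent of $V_t$, $\mathbb P(V_t=1)=\mathbb P(V_t=-1)=m/2$, and $V_t=0$ otherwise. The density of $\xi_0$ is admissible, and $\|\xi_0\|_r\lesssim1$.

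With the one-dimensional version of $\phi$, put
$$f_\pm(x)=\pm\tfrac R2\,\phi(2x_1/R-2).$$
For small $\phi_0$ and large $n$, both models belong to $\mathcal A$. Drive them with the same innovations. We have $|f_\pm|\le R/8$, and $f_\pm(x)=0$ when $x_1\le R/2$. In both models, therefore,
$$|\xi_{t-1}|\le R/4\quad\Longrightarrow\quad|Y_{t-1}|\le3R/8\quad\Longrightarrow\quad Y_t=\xi_t.$$
For large $n$, with probability at least $1/2$ we have $|\xi_t|\le R/4$ for all $-d\le t<n$. On this event the two samples coincide.

Now consider the event that $|\xi_t|\le R/4$ for $-d\le t<0$ and $|\xi_0-R|\le R/4$. It has probability at least $m/4$ for large $n$. On it, $X_1=(\xi_0,\dots,\xi_{1-d})$ in both models, and $f_\pm(X_1)=\pm\phi_0R/2$. By (A7) and (5.7), every fixed predictor $h$ satisfies
$$\mathcal E_+(h)+\mathcal E_-(h)\gtrsim mR\asymp n^{-(1-1/r)}.$$
An estimator returns the same predictor in both models whenever the samples coincide. So the sum of its two expected excess risks is $\gtrsim n^{-(1-1/r)}$. $\square$
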